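# Strategic Forms of Well-Founded and Transfinite Games with Perfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gurvich proved that a finite game form is the strategic form of a tree with perfect information, with the leaves as outcomes, iff it is rectangular and tight. For infinite game forms both implications fail. We determine what replaces them, for finitely many players and arbitrary sets of strategies and outcomes. The strategic forms of trees with plays of any ordinal length are exactly the rectangular forms that satisfy a countable version of tightness and a compactness condition. The rectangular tight forms are exactly the strategic forms of determined trees in which some infinite plays may be forbidden, each to one player. Among the rectangular tight forms, those of well-founded trees are singled out by each of four properties. One of them is that every game with finitely many payoff vectors has a Nash equilibrium in undominated strategies.

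## 1 Introduction

Much of the theory of finite games with perfect information survives when the game tree is infinite but has no infinite path. Apt and Simon [4] call such games *well-founded*. They show that Zermelo's theorem holds for them and that a subgame perfect equilibrium exists when there are finitely many payoff vectors. In [5] they extend to these games classical results on weak dominance.

Is the well-founded tree only a convenient hypothesis, or do conclusions of this kind force it? Winning strategies, Nash equilibria and dominance depend only on the strategic form. So we need to know which infinite strategic forms come from game trees.

For finite games the answer is due to Gurvich [9], see also [11, Section 2.2]. A game form is *rectangular* if each outcome arises from a Cartesian product of sets of strategies. It is *tight* if it satisfies Zermelo's theorem for every division of the players into two teams, and *weakly tight* if it does so when one team is a single player. For a finite form the following are equivalent:

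- it is the strategic form of a tree with perfect information, with the leaves as outcomes;
- it is rectangular and tight;
- it is rectangular and weakly tight.

As we shall see, no two of these statements are equivalent for infinite forms. We prove the following, without any restriction on the sets of strategies and outcomes.

1. A form comes from a tree with plays of arbitrary ordinal length iff it is rectangular, countably tight and compact (Theorem 10). For finite forms the last two conditions amount to weak tightness.
2. A form is rectangular and tight iff it comes from a determined tree in which some infinite plays may be *fouls*, each forbidden to one player (Theorem 11). The word 'determined' can be dropped if there are fewer than continuum many strategies (Corollary 14), but not in general.
3. A rectangular, weakly tight form comes from a well-founded tree iff it contains no infinite centipede. Three familiar properties of weak dominance, required of all games with finitely many payoff vectors, are also equivalent to this (Theorem 16).

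Induction on the size of the form is not available, and at the outset nothing suggests that anybody moves first. We show that win or lose games built from two strategies of a player give the form the local structure of a tree. Games built from countably many strategies then force the moves to be well-ordered.

The earlier characterizations known to us concern finitely many outcomes. Besides Gurvich's work they include Abdou [1] and, for two players, the characterization of read-once Boolean functions in [13]. The colouring of pairs of outcomes in Lemma 4, with its two forbidden configurations, comes from Gurvich's finite theory, see [10]. For infinite sets such local conditions yield only generalized trees, whose branches may be densely ordered, see [7]. Alós-Ferrer and Ritzberger [3] study when all joint strategies on a given generalized tree have a unique outcome. In our setting no tree is given. Blaming infinite plays on a player in order to restrict his strategies is a familiar device in game semantics [2]. Here it is derived from the axioms.

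Section 2 contains the definitions. In Section 3 we construct the tree, and in Section 4 we prove the first two characterizations. Section 5 examines which trees are determined, and Section 6 deals with well-founded games.

## 2 Preliminaries on game forms and extensive forms

The players are $1,\dots,n$, where $n\ge 2$. We use the axiom of choice, and 'countable' includes 'finite'.

A ***game form*** is a surjection $g: X_1\times\dots\times X_n\to O$, where $X_i$ is the non-empty set of strategies of player $i$ and $O$ is the set of outcomes. The sets $g(\{x_i\}\times X_{-i})$ are the ***rows*** of player $i$, and the sets $g(X_i\times\{x_{-i}\})$ are his ***columns***. Two forms are ***equivalent*** if they become isomorphic after merging strategies that always give the same outcome.

The form is ***rectangular*** if each $g^{-1}(o)$ is a Cartesian product. An outcome $o$ lies in the row of $x_i$ iff $x_i$ lies in the $i$th projection of $g^{-1}(o)$. So rectangularity says that the rows of $x_1,\dots,x_n$ have only $g(x)$ in common. This has three consequences.

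- **(R1)** The column of $x_{-i}$ is the intersection of the rows of the $x_j$ with $j\ne i$.
- **(R2)** A row and a column of the same player have exactly one common element.
- **(R3)** Rectangular forms in which each player has the same rows are equivalent.

A set $K$ of players ***forces*** $S\subseteq O$ if $g(\{x_K\}\times X_{-K})\subseteq S$ for some $x_K$. We say that $S$ is ***determined for*** $K$ if $K$ forces $S$ or the other players force $O\setminus S$. For $K=\{i\}$ this means that $S$ contains a row of $i$ or is disjoint from a column of $i$. The form is

- ***tight*** if every $S$ is determined for every $K$;
- ***weakly tight*** if every $S$ is determined for every single player;
- ***countably tight*** if, for each $i$, every set obtained from a countable union of rows of $i$ by removing countably many outcomes is determined for $i$;
- ***compact*** if, for each $i$, a set of outcomes lies in a row of $i$ whenever each of its finite subsets does.

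**Example 1.** In the Ultimatum game player 1 chooses $x\in[0,100]$ and player 2 answers $A$ or $R$. Take the leaves as outcomes. The rows of player 1 are the sets $\{(x,A),(x,R)\}$, and his columns are the graphs of the functions $[0,100]\to\{A,R\}$. This form has all the above properties. □

A ***game tree*** is a non-empty set $T$ of sequences of ordinal length, called nodes. It is closed under initial segments, and it contains each sequence of limit length whose proper initial segments it contains. Its maximal elements are the leaves, and the children of a node are its one-step extensions. We count a node among its own extensions. Two distinct leaves ***split*** at their longest common initial segment.

An ***extensive form*** is a game tree with a function $\mathit{turn}$ that assigns a player to each non-leaf node. It is ***well-founded*** if all nodes have finite length. Because of the closure under limits, this agrees with the notion in [4]. It is ***reduced*** if each non-leaf node has at least two children and nobody moves both at a node and at a child of it.

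A strategy of player $i$ selects a child at each of his nodes. It ***allows*** a node $h$ if it moves towards $h$ at each of his nodes that strictly precedes $h$. Each joint strategy allows exactly one leaf.

An ***extensive form with fouls*** also specifies disjoint, possibly empty, sets $F_1,\dots,F_n$ of leaves of limit length. The elements of $F_i$ are the ***fouls*** of player $i$. A strategy of $i$ is ***legal*** if it allows none of them. We require:

- **(E)** every node that is not a foul is allowed by a legal strategy of each player.

The ***strategic form*** $\Gamma(T)$ has the legal strategies as strategies and the leaves that are not fouls as outcomes. By (E), the row of a legal strategy is the set of outcomes it allows. Hence $\Gamma(T)$ is rectangular. An extensive form has no fouls unless we mention them.

We shall often let a player *switch*, at a node $c$ that is not a foul, to a legal strategy that allows $c$. He then allows no foul of his own that extends $c$. A child of a node is never a foul, so he can follow a given path and switch whenever an opponent leaves it. This gives:

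- **(E′)** player $i$ has a legal strategy that allows $h$ iff $h\notin F_i$.

**Example 2.** Player 1 names an even natural number. Player 2 names an odd one or $\infty$. The outcome is the smaller of the two. This is the strategic form of an infinite centipede in which the infinite play is a foul of player 1. It is rectangular, and it is tight by Corollary 14. It is not compact: every finite set of odd numbers lies in a row of player 1, but the set of all odd numbers does not. So by Theorem 10 it is not equivalent to the strategic form of any extensive form without fouls. □

## 3 Recovering the game tree

In Lemmas 3–6 the form $g$ is rectangular and countably tight.

**Lemma 3.** *Let $A,A'$ be rows and $B,B'$ columns of player $i$. Suppose that the outcomes $u\in A\cap B$, $s\in A\cap B'$, $t\in A'\cap B$, $v\in A'\cap B'$ are distinct. Then $s,t$ lie in a common row of $i$, or $u,v$ lie in a common column of $i$.*

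**Proof.** The set $S=(A\cup A')\setminus\{u,v\}$ is determined for $i$. By (R2), a row contained in $S$ meets $B$ in $t$ and $B'$ in $s$. A column disjoint from $S$ meets $A$ in $u$ and $A'$ in $v$. □

**Lemma 4.**

*(a) For distinct outcomes $u,v$ exactly one player, denoted by $\mathit{sep}(u,v)$, has no row containing both. They lie in a common column of $i$ iff $\mathit{sep}(u,v)=i$.*

*Let $H_i$ be the graph on $O$ whose edges are the pairs with $\mathit{sep}(u,v)=i$.*

*(b) Neither $H_i$ nor its complement has an induced path on four vertices.*

*(c) A finite set of outcomes that contains no edge of $H_i$ lies in a row of $i$.*

*(d) For distinct $u,v,w$, the players $\mathit{sep}(u,v)$, $\mathit{sep}(v,w)$, $\mathit{sep}(u,w)$ are not all different.*

**Proof.** (a) By (R2), $u$ and $v$ do not share both a row and a column of $i$. Suppose they share neither. Take a row $A$ and a column $B$ through $u$, and a row $A'$ and a column $B'$ through $v$. Let $s\in A\cap B'$ and $t\in A'\cap B$. By our supposition $s,t\notin\{u,v\}$. Also $s\neq t$, since otherwise $s\in A\cap B=\{u\}$. By Lemma 3, $s$ and $t$ share a row. By the same lemma with $B$ and $B'$ interchanged, they share a column. This contradicts (R2).

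By rectangularity some player $i$ has no row containing $u$ and $v$. They then share a column of $i$, so by (R1) they share a row of every other player.

(b) Let $u,s,t,v$ be an induced path in $H_i$. Take rows $A\ni u,t$ and $A'\ni s,v$, and columns $B\ni u,s$ and $B'\ni t,v$. By Lemma 3, either $s,t$ share a row or $u,v$ share a column. Both contradict (a). Finally, the complement of a path on four vertices is again such a path.

(c) We use induction on the size of the set $M$. For $|M|\le2$ the claim follows from (a). Otherwise take distinct $u,v\in M$ and rows $A\supseteq M\setminus\{u\}$ and $A'\supseteq M\setminus\{v\}$. We may assume that $u\notin A$ and $v\notin A'$. Take columns $B\ni u$ and $B'\ni v$, and let $s\in A\cap B$ and $t\in A'\cap B'$. Then $s\notin A'$ and $t\notin A$.

Put $S=(A\cup A')\setminus\{s,t\}$. A column disjoint from $S$ would contain $s$ and $t$, making $u,s,t,v$ an induced path in $H_i$. So $S$ contains a row $C$. It meets $B$ in $u$ and $B'$ in $v$. Any other $w\in M$ lies in $A\cap A'$, so a column through $w$ meets $A\cup A'$ only in $w$. Hence $w\in C$ as well.

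(d) Suppose that $\mathit{sep}(u,v)=1$, $\mathit{sep}(v,w)=2$ and $\mathit{sep}(u,w)=3$. By (c), each further player has a row containing $u,v,w$. Fix these rows.

Let $z$ be the outcome when players $1,2,3$ use rows containing $\{v,w\}$, $\{u,w\}$, $\{u,v\}$, respectively. These rows omit $u$, $v$, $w$, respectively, so $z\notin\{u,v,w\}$. Let $z'$ be the outcome when they use rows containing $\{u,w\}$, $\{u,v\}$, $\{v,w\}$. Likewise $z'\notin\{u,v,w\}$. The shared rows leave only the following values of $\mathit{sep}$:

| | $u$ | $v$ | $w$ |
|---|---|---|---|
| $z$ | 1 | 2 | 3 |
| $z'$ | 3 | 1 | 2 |

In particular $z\ne z'$. Applying (b) to the path $z,u,v,z'$ in $H_1$ gives $\mathit{sep}(z,z')=1$. Applying it to the path $z,v,w,z'$ in $H_2$ gives $\mathit{sep}(z,z')=2$, a contradiction. □

So far we used only unions of two rows. Countable unions serve to exclude an infinite regress of ever earlier moves. Call a sequence $v_0,v_1,\dots$ of distinct outcomes a ***regress*** for player $i$ if, for all $k<l$, the outcomes $v_k,v_l$ are adjacent in $H_i$ iff $l$ is odd.

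**Lemma 5.** *There is no regress.*

**Proof.** Adjacency refers to $H_i$. We begin with a replacement property.

**Claim.** Consider a regress, an odd $k$ and an even $l\ge2$. Let $e$ be the common element of a row through $v_k$ and a column through $v_l$. Replacing $v_{\max(k,l)}$ by $e$ gives again a regress.

*Proof.* Suppose that $k<l$ and $e\ne v_l$. Then $e$ is adjacent to $v_l$, so it differs from $v_j$ for $j<l$ and for even $j>l$. It is not adjacent to $v_k$, so it also differs from $v_j$ for odd $j>l$. We now use Lemma 4(b) three times.

- The outcomes $v_0,\dots,v_{l-1}$ induce a connected graph that contains $v_k$. If $e$ were adjacent to one of them, this graph would have an edge $xy$ with $e$ adjacent to $x$ but not to $y$. Then $v_l,e,x,y$ would be an induced path.
- For odd $j>l$, $e$ is adjacent to $v_j$. Otherwise $e,v_l,v_j,v_k$ is an induced path.
- For even $j>l$, $e$ is not adjacent to $v_j$. Otherwise $v_j,e,v_{l+1},v_k$ is an induced path.

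If $l<k$, the same argument applies in the complement of $H_i$, with the roles of $k$ and $l$, and of odd and even, interchanged. □

Given a regress, choose rows $A_k\ni v_k$ for odd $k$ and columns $B_l\ni v_l$ for even $l\ge 2$. Let $e_{kl}\in A_k\cap B_l$ and put
$$S=\Big(\bigcup_k A_k\Big)\setminus\{e_{kl}\mid k<l\}.$$
By the Claim, $e_{kl}$ is adjacent to $v_0$ iff $k>l$. Hence $e_{kl}\in S$ iff $k>l$.

A row contained in $S$ meets each $B_l$ in some $e_{kl}$ with $k>l$. So it contains outcomes $e_{kl}$ and $e_{k'l'}$ with $l<k<l'<k'$. Two applications of the Claim show that they are adjacent, which is impossible within a row.

A column disjoint from $S$ meets each $A_k$ in a removed outcome. That outcome lies in some $B_l$, so it is $e_{kl}$, and $k<l$. Thus the column contains outcomes $e_{kl}$ and $e_{k'l'}$ with $k<l<k'<l'$. By the Claim they are distinct and not adjacent, which is impossible within a column.

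So $S$ is not determined for $i$, contrary to countable tightness. □

The next lemma says that every set of outcomes has a first mover.

**Lemma 6.** *If $M\subseteq O$ has at least two elements, then for exactly one player $i$ the complement of $H_i$ induces a disconnected graph on $M$.*

**Proof.** If $i$ has this property, then $H_i$ is connected on $M$, and hence so is the complement of each other $H_j$. This proves uniqueness.

Suppose that no player has the property. We construct distinct $v_0,v_1,\ldots\in M$ and players $i_1,i_2,\dots$ such that $i_l\ne i_{l+1}$ and $\mathit{sep}(v_k,v_l)=i_l$ for $k<l$. Start with any distinct $v_0,v_1$.

Given $v_0,\dots,v_l$, put $i=i_l$. By Lemma 4(b), a shortest path within $M$ from $v_{l-1}$ to $v_l$ in the complement of $H_i$ has exactly one inner vertex $w$. By Lemma 4(d),
$$\mathit{sep}(w,v_{l-1})=\mathit{sep}(w,v_l)=j$$
for some $j\ne i$. Let $k<l-1$. Then $w\neq v_k$, because $\mathit{sep}(v_k,v_l)=i$. Lemma 4(d) gives $\mathit{sep}(w,v_k)\in\{i,j\}$. The value $i$ would make $w,v_k,v_l,v_{l-1}$ an induced path in $H_i$. So we can take $v_{l+1}=w$ and $i_{l+1}=j$.

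Some player equals $i_l$ for infinitely many $l$, and he also differs from $i_l$ for infinitely many $l$. A suitable subsequence is then a regress for him, contradicting Lemma 5. □

We call this player the ***owner*** of $M$, and the components of the disconnected graph the ***blocks*** of $M$.

**Theorem 7.** *Let $g$ be rectangular and countably tight. There is a reduced extensive form $T$, and an identification of $O$ with a set of its leaves, with the following properties.*

*(a) The leaves outside $O$, called gaps, have limit length. Every other node is extended by an outcome.*

*(b) Distinct outcomes $u,v$ split at a node of player $\mathit{sep}(u,v)$.*

*(c) Let $[s_i]$ be the set of outcomes allowed by the strategy $s_i$. Every row of $i$ is of the form $[s_i]$. Moreover, if $[s_i]$ contains a row of $i$, then it equals that row.*

*Consequently $g$ is equivalent to a restriction of $\Gamma(T)$ to subsets of the players' strategies.*

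**Proof.** For a sequence $h$ of subsets of $O$ let $O(h)$ be the intersection of its entries, or $O$ if $h$ is empty. Let $T$ consist of the sequences in which each entry is a block of $O(h')$, where $h'$ is the segment preceding that entry. The entries strictly decrease, so $T$ is a set. It is a game tree whose leaves are the nodes with $|O(h)|\le1$. At each other node let the owner of $O(h)$ move.

A block of a set owned by $i$ is connected in the complement of $H_i$, so $i$ does not own it. Hence $T$ is reduced.

For each outcome $o$, always choosing the block that contains $o$ leads to the unique leaf $h$ with $O(h)=\{o\}$. Identify $o$ with this leaf. Blocks are non-empty, so (a) holds. Outcomes in different blocks of a set owned by $i$ are adjacent in $H_i$, so (b) holds.

Let $A$ be a row of $i$. By (b), no two of its elements split at a node of $i$. So some strategy allows all of them. Now let $s_i$ be any strategy with $A\subseteq[s_i]$, and let $v\in[s_i]$. A column through $v$ meets $A$ in some $e$. If $e\ne v$, then $e$ and $v$ split at a node of $i$, although $s_i$ allows both. So $v=e\in A$. This proves (c).

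Call $s_i$ ***available*** if $[s_i]$ is a row of $i$. If $s_1,\dots,s_n$ are available, then the unique common element of the rows $[s_i]$ is the leaf that they jointly allow. So $g$ is equivalent to the restriction of $\Gamma(T)$ to the available strategies. □

The hypothesis of Theorem 7 is weak enough to give a partial converse to Martin's theorem [15] on the determinacy of Borel games.

**Corollary 8.** *Let $X_1,\dots,X_n,O$ be standard Borel spaces and $g$ a rectangular Borel game form. Suppose that every Borel set is determined for every single player. Then $g$ is equivalent to a restriction of the strategic form of an extensive form in which the lengths of the plays are bounded by a countable ordinal.*

**Proof.** The row of $x_i$ is analytic. By rectangularity its complement is $\{g(y)\mid g(x_i,y_{-i})\neq g(y)\}$, which is analytic too. So rows are Borel, $g$ is countably tight, and Theorem 7 applies.

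For distinct $u,v,w$ put $(u,v)\prec(u,w)$ if $\mathit{sep}(u,v)=\mathit{sep}(v,w)\ne\mathit{sep}(u,w)$. This relation is analytic, because sharing a column of a given player is an analytic condition. It says that $v$ splits from $u$ earlier than $w$ does, and at a node of a different player. So it is well-founded, and its rank is countable by the boundedness theorem for analytic well-founded relations [14, Theorem 31.1].

Since $T$ is reduced, any earlier split from $u$ is linked to any later one by one or two $\prec$-steps. So the rank of $(u,v)$ is at least the length of the node at which $u$ and $v$ split. Every non-leaf node is such a node. □

## 4 Strategic forms of transfinite games

In a ***win or lose game*** on a game tree, the non-leaf nodes are divided between two sides, I and II, and each leaf is a win for exactly one side. A node $h$ is ***won*** by a side if that side has a strategy that allows $h$ and wins at every allowed leaf extending $h$. The game is ***determined*** if the root is won by one of the sides.

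**Lemma 9.** *Suppose that $h$ is not won by I, and let $s$ be a strategy of I that allows $h$. Then $s$ allows a path from $h$ to a leaf on which no node is won by I. In particular, this leaf is a win for II, and no child of a node of I on this path is won by I.*

**Proof.** Otherwise I could follow $s$ from $h$ up to the first node won by him, which exists because paths are well-ordered. There he could switch to a winning strategy. So $h$ would be won by I. For the last claim, note that a node of I is won by I if one of its children is. □

We can now characterize the strategic forms of all extensive forms. The proof of necessity is in the spirit of Wolfe's determinacy argument [18].

**Theorem 10.** *A game form is equivalent to the strategic form of an extensive form without fouls iff it is rectangular, countably tight and compact.*

**Proof.** ($\Rightarrow$) We noted that $\Gamma(T)$ is rectangular. If each two leaves in a set share a row of $i$, then no two of them split at a node of $i$. So one strategy of $i$ allows them all. Hence $\Gamma(T)$ is compact.

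Let $S$ be contained in the union of the rows of strategies $s^0,s^1,\dots$ of player $i$. Let side I be player $i$, winning at $S$, and let side II be the other players. Suppose that the root $h_0$ is not won by I. Side II plays in phases $k=0,1,\dots$, where phase $k$ starts at a node $h_k$ not won by I.

If $s^k$ does not allow $h_k$, the phase ends at once and $h_{k+1}=h_k$. Otherwise II follows the path that Lemma 9 provides for $h_k$ and $s^k$. If I stays on it, II wins. If I leaves it, he moves to a node $h_{k+1}$ that is not won by him and is not allowed by $s^k$.

If all phases end, then however the play continues, its leaf is allowed by no $s^k$ and so lies outside $S$. Thus II wins, and $\Gamma(T)$ is countably tight.

($\Leftarrow$) Take $T$ from Theorem 7. By Lemma 4(c) and compactness:

$(*)$ a set of outcomes, no two of which split at a node of $i$, lies in a row of $i$.

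Suppose that $T$ has a gap $z$, and fix a player $i$. For each node before $z$ that does not belong to $i$, choose one outcome that leaves the path to $z$ at this node. By $(*)$ some available strategy $s_i$ allows all chosen outcomes. Since $T$ is reduced and $z$ has limit length, the nodes in question are cofinal in the path to $z$. So $s_i$ allows $z$. Doing this for each $i$, we obtain available strategies that jointly lead to a gap, which is impossible.

So all leaves are outcomes. Let $s_i$ be any strategy. By $(*)$, $[s_i]$ is contained in a row $A$. It meets every column, because together with available strategies of the opponents $s_i$ leads to an outcome. Each element of $A$ is the only element of $A$ in some column, so $[s_i]=A$. Hence all strategies are available and $g$ is equivalent to $\Gamma(T)$. □

We turn to Gurvich's own conditions, without compactness. Let $T$ be an extensive form with fouls, $K$ a set of players and $S$ a set of outcomes. Denote by $G(K,S)$ the win or lose game on $T$ between $K$ and the other players in which $K$ wins exactly at $S$ and at the fouls of the other players. In this game all strategies, legal or not, may be used. Call $T$ ***determined*** if all games $G(K,S)$ are determined, and ***weakly determined*** if those with $|K|=1$ are.

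**Theorem 11.** *A game form is rectangular and tight (respectively, weakly tight) iff it is equivalent to the strategic form of a determined (respectively, weakly determined) extensive form with fouls. The latter can be chosen reduced, and it is then unique up to isomorphism.*

**Proof.** We first relate the two notions of determinacy.

**Claim.** $K$ forces $S$ in $\Gamma(T)$ iff $K$ has a winning strategy in $G(K,S)$.

*Proof.* Let legal strategies $s_K$ force $S$. A leaf that they all allow is not a foul of a member of $K$. If it is an outcome, then it lies in $S$ by (E). So $s_K$ wins.

Conversely, let $s_K$ win. Let each member of $K$ switch to a legal strategy after the first deviation from $s_K$ by another member. The modified strategies jointly allow the same leaves as before. Each of them is legal, because a leaf reached without a deviation from $s_K$ is not a foul of a member of $K$. So they force $S$. □

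The Claim also applies to the complements of $K$ and $S$. Hence $\Gamma(T)$ is (weakly) tight iff $T$ is (weakly) determined. It remains to represent a rectangular, weakly tight form $g$ by a reduced extensive form with fouls, and to prove uniqueness.

Take $T$ from Theorem 7. Available strategies never jointly lead to a gap. So for each gap we can choose a player none of whose available strategies allows it. Declare the gap a foul of this player. Then all available strategies are legal, and (E) follows from Theorem 7(a) and (c).

Conversely, let $s_i$ be legal. Against available, and hence legal, strategies of the opponents it leads to an outcome. So $[s_i]$ meets every column of $i$. By weak tightness it contains a row, and by Theorem 7(c) it is a row. Thus the legal strategies are exactly the available ones, and $g$ is equivalent to $\Gamma(T)$.

For uniqueness, let $T'$ be a reduced extensive form with fouls that represents $g$. By (E), each node that is not a foul is extended by an outcome. Consider the set of outcomes extending a node of player $i$. Outcomes extending different children are adjacent in $H_i$. Each child is a leaf or a branching node of another player, so the outcomes extending it are connected in the complement of $H_i$. Hence $i$ owns the set, and its blocks correspond to the children. By induction on the length of nodes, $T'$ is isomorphic to $T$, with the fouls corresponding to the gaps.

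Finally, a legal strategy allows a gap $z$ iff its row meets $O(h)$ for all proper initial segments $h$ of $z$. So by (E′) the form $g$ determines whose foul $z$ is. □

The representation allows us to apply the equilibrium construction of Mertens and Neyman, see [17]. A ***game on*** $g$ is given by payoff functions $p_i:O\to\mathbb R$. We call it ***finite-valued*** if they have finite ranges.

**Corollary 12.** *Every finite-valued game on a rectangular, weakly tight form has a Nash equilibrium.*

**Proof.** Represent the form as in Theorem 11. For a node $h$ that is not a foul, let $m_i(h)$ be the largest payoff that a legal strategy of $i$ allowing $h$ guarantees on the outcomes extending $h$.

Let player $i$ start with a strategy that attains $m_i$ at the root. Whenever $m_i$ first exceeds its value at the previous switch (or at the root), let him switch to a strategy that attains the new value. Each path contains only finitely many switches, so the resulting strategy is legal. The outcome $z$ of these strategies satisfies $p_i(z)\ge m_i(h)$ for all $i$ and all $h$ on the path to $z$.

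Suppose that $i$ leaves this path at $h$ by moving to $c$. Then $m_i(c)\le m_i(h)\le p_i(z)$. Let $S$ consist of

- the outcomes extending $c$ that pay $i$ more than $p_i(z)$, and
- the outcomes that leave the path to $c$ at a node of another player.

The set $S$ contains no row of $i$. Indeed, by (E) such a row would come from a strategy that allows $c$, and it would guarantee more than $m_i(c)$. So $S$ is disjoint from the column of some legal strategies of the opponents. These strategies allow $c$, again by (E), and beyond $c$ they hold $i$ to at most $p_i(z)$.

Let all players follow the path to $z$ and switch to these strategies after an opponent's deviation. This is a Nash equilibrium in legal strategies. □

## 5 Win or lose games

We now examine the determinacy condition in Theorem 11. Gale and Stewart [8] showed that there is a set $W\subseteq\{0,1\}^{\mathbb N}$ for which the following game is not determined: two sides choose bits alternately, and the first side wins iff the resulting sequence is in $W$. We call such a set *undetermined*. Their tree turns out to be the only source of indeterminacy.

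A ***binary pattern*** for distinct players $i,j$ is a family of non-leaf nodes $h_\sigma$, indexed by the finite binary words, such that

- $h_\sigma$ belongs to $i$ if $\sigma$ has even length, and to $j$ otherwise;
- $h_{\sigma0}$ and $h_{\sigma1}$ extend different children of $h_\sigma$.

**Theorem 13.** *Let $T$ be an extensive form with fouls.*

*(a) If $G(K,S)$ is not determined, then $T$ has a binary pattern for some $i\in K$ and $j\notin K$.*

*(b) If $T$ has a binary pattern and no fouls, then it is not weakly determined.*

*(c) If $T$ has a binary pattern, then some player has at least $2^{\aleph_0}$ rows in $\Gamma(T)$.*

**Proof.** (a) Call a node *open* if it is won by neither side, and a *fork* if it is open and has two open children. We claim that every open node $h$ is extended by a fork of side I, and symmetrically by a fork of side II.

Suppose that no fork of I extends $h$. Let $s$ be a strategy of I that allows $h$ and from $h$ on chooses an open child whenever there is one. Take the path provided by Lemma 9. Let $c$ be a child, off the path, of a node $h'$ of I on the path. Then $c$ is not won by I. If $h'$ is won by II, then so is $c$. If $h'$ is open, then $c$ is not open, since otherwise $s$ would have chosen a second open child and $h'$ would be a fork. So in both cases $c$ is won by II. Thus II wins from $h$ by following the path and switching to a winning strategy when I leaves it. This contradiction proves the claim.

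Some open node $h$ and some $i\in K$ are such that every open extension of $h$ is extended by a fork of $i$. Otherwise we could treat the members of $K$ one by one, each time passing to an open extension beyond which that member has no fork. This would contradict the claim. Repeating the argument beyond $h$, we find an open extension of $h$ with the same property for some $j\notin K$. Starting there, choose forks of $i$ and $j$ alternately, each time beyond two open children of the previous fork. This yields a binary pattern.

(b) Let $W$ be undetermined. We define a win or lose game between $i$ and the other players. Suppose that a leaf extends $h_\sigma$ for all initial segments $\sigma$ of some $x\in\{0,1\}^{\mathbb N}$. Then let it be a win for $i$ iff $x\in W$. On the path to any other leaf there is a first move to a node that is an initial segment of no $h_\sigma$. Let the side that makes this move lose.

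A winning strategy is never the first to make such a move. Its choices at the nodes $h_\sigma$ would therefore give a winning strategy in the game defined by $W$. So neither side has one.

(c) Let $z$ be the union of the nodes $h_{0^k}$. It is a foul of at most one player. If it is a foul of $j$, pass to the pattern rooted at $h_0$ and interchange $i$ and $j$. So we may assume that $z\notin F_j$.

Fix $x\in\{0,1\}^{\mathbb N}$. Let $j$ follow the path to $z$. Let him switch to a legal strategy when an opponent leaves the path, and also at $z$ if $z$ is not a leaf. If the path is left towards $h_{0^{2k}1}$, let him switch to a legal strategy that allows $h_{0^{2k}1x_k}$. The resulting strategy is legal. By (E), its row contains an outcome extending $h_{0^{2k}1b}$ iff $b=x_k$. So different $x$ give different rows. □

**Corollary 14.**

*(a) For an extensive form $T$ without fouls, $\Gamma(T)$ is tight iff it is weakly tight iff $T$ has no binary pattern.*

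*(b) For a game form with fewer than $2^{\aleph_0}$ strategies the following are equivalent: it is rectangular and weakly tight; it is rectangular and tight; it is equivalent to the strategic form of an extensive form with fouls.*

**Proof.** Part (a) follows from Theorem 13(a),(b) and the Claim in the proof of Theorem 11. Part (b) follows from Theorem 11 and Theorem 13(a),(c). □

Neither equivalence in (b) holds for arbitrary forms, even with countably many outcomes.

**Example 15.** Fix $W\subseteq\{0,1\}^{\mathbb N}$. Let players 1 and 2 alternately either choose a bit or stop. An infinite play is a foul of player 2 if it lies in $W$, and of player 1 otherwise. Condition (E) holds because a player can always stop at his next move.

If $W$ is Borel, then the strategic form is tight by Martin's theorem [15]. So binary patterns do occur in tight forms. If $W$ is undetermined, then the game in which whoever stops loses is not determined, and the strategic form is not weakly tight.

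Next, take an undetermined $W$ and four players. Players 1 and 2 alternately choose bits, and after each bit players 3 and 4 in turn may stop. An infinite play is a foul of player 4 if its bits form an element of $W$, and of player 3 otherwise.

For $K=\{1\}$ or $K=\{2\}$ all infinite plays are wins for $K$. So $G(K,S)$ is a closed game and is determined [8]. For $K=\{3\}$ or $K=\{4\}$ it is determined by Theorem 13(a), since no binary pattern involves these players. However, if $K=\{1,3\}$ and $S$ consists of the stops of player 4, then $G(K,S)$ is not determined. So this rectangular form is weakly tight but not tight. □

## 6 Well-founded games

A ***centipede*** in a game form is a sequence $v_0,v_1,\dots$ of distinct outcomes such that, for some player $i$ and all $k<l$, the outcomes $v_k,v_l$ share a row of $i$ iff $k$ is odd.

Consider a game on a game form. For strategies $r,r'$ of player $i$, write $r\le r'$ if $r'$ pays him at least as much as $r$ against every joint strategy of the opponents. We say that $r'$ ***dominates*** $r$ if $r\le r'$ but not $r'\le r$.

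- The game is ***bounded***, in the sense of Jackson [12], if every dominated strategy is dominated by an undominated one.
- It satisfies the ***TDI condition*** [16] if a unilateral change of strategy that preserves the deviator's payoff always preserves all payoffs.
- It is ***dominance solvable*** if some, possibly transfinite, elimination process leaves non-empty strategy sets on which all payoffs are constant. Each step may remove only strategies that are dominated in the current game, and intersections are taken at limit stages.

**Theorem 16.** *A game form $g$ is equivalent to the strategic form of a well-founded extensive form iff it is rectangular, weakly tight, and has one of the following properties. In that case it has all four.*

*(a) It has no centipede.*

*(b) Every finite-valued game on $g$ is bounded.*

*(c) Every finite-valued game on $g$ has a Nash equilibrium in undominated strategies.*

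*(d) Every finite-valued game on $g$ that satisfies the TDI condition is dominance solvable.*

For well-founded trees, (d) is due to Apt and Simon [5, Corollary 14]. We include a short proof in which strategies with the same row are removed together, so that it applies to all equivalent forms.

**Proof.** ($\Rightarrow$) Let $T$ be well-founded. Then $\Gamma(T)$ is rectangular, and it is tight by [4], or by Corollary 14(a).

(a) Given a centipede, let $h_k$ be the node at which $v_k$ and $v_{k+1}$ split. Both $h_k$ and $h_{k+1}$ precede $v_{k+1}$, and exactly one of them belongs to $i$. If $h_{k+1}$ came first, then $v_k$ and $v_{k+2}$ would split there. This is impossible, because $v_k,v_{k+2}$ share a row of $i$ iff $v_k,v_{k+1}$ do. So the nodes $h_k$ strictly increase, contradicting well-foundedness.

For (b) and (c) we use induction on the rank of the tree, the case of a single leaf being trivial. Let $i$ move at the root. For any other player, $r\le r'$ holds iff it holds in the subgame at each child of the root.

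For a strategy $r$ of $i$, let $\mathit{lo}(r)$ and $\mathit{hi}(r)$ be his least and greatest payoff on its row. Strategies of $i$ that choose the same child are compared in its subgame. If $r$ and $r'$ choose different children, then $r\le r'$ iff $\mathit{hi}(r)\le\mathit{lo}(r')$.

(b) We show that for each $r$ there is an undominated $r'\ge r$. For a player other than $i$, apply the induction hypothesis at each child.

For player $i$, call a strategy *locally undominated* if it is undominated in the subgame it chooses. By the induction hypothesis there are locally undominated $r'\ge r$. Take one that maximizes $\mathit{lo}+\mathit{hi}$. If it were dominated, it would be dominated by a locally undominated $r''$, which must choose another child. Then $\mathit{hi}(r')\le\mathit{lo}(r'')$ and $\mathit{lo}(r')<\mathit{hi}(r'')$, contradicting the choice of $r'$.

(c) We construct a subgame perfect equilibrium in undominated strategies. Take such an equilibrium $s^c$ at each child $c$, and write $p_i(s^c)$ for the payoff it gives to $i$. Combine these equilibria, letting $i$ choose a child $c$ that lexicographically maximizes
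$$\big(p_i(s^c),\ \mathit{hi}(s_i^c),\ \mathit{lo}(s_i^c)\big).$$
The result $s$ is subgame perfect, and the strategies of the other players are undominated.

Suppose that $r$ dominates $s_i$. It chooses a child $d\ne c$. With $v=p_i(s^c)$ we have
$$v\le \mathit{hi}(s^c_i)\le \mathit{lo}(r)\le p_i(s^d)\le v,$$
where the third inequality holds because $s^d$ is a Nash equilibrium. So all terms equal $v$, and the choice of $c$ gives $\mathit{hi}(s_i^d)\le v$. Hence $s_i^d\le r$ in the subgame at $d$. As $s_i^d$ is undominated there, both strategies always pay $v$. The choice of $c$ now gives $\mathit{lo}(s_i^c)\ge v$. So $s_i$ also always pays $v$, and $r$ does not dominate it.

(d) Fix a subgame perfect equilibrium $s^*$, and let $\mathit{val}(h)$ be the payoff vector it yields from $h$. Call a child $c$ of $h$ *good* if $\mathit{val}(c)$ and $\mathit{val}(h)$ agree for the player moving at $h$. By the TDI condition they then agree for all players.

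Let $R_j^\alpha$ consist of the strategies of player $j$ that choose a good child at each of his allowed nodes of rank less than $\alpha$. These sets decrease with $\alpha$, are intersections at limit stages, and contain $s^*_j$. A joint strategy in $R^\alpha$ that allows a node $c$ of rank less than $\alpha$ yields $\mathit{val}(c)$.

A strategy in $R_j^\alpha\setminus R_j^{\alpha+1}$ allows a node $h$ of rank $\alpha$ at which it chooses a child that is not good. Change it to $s_j^*$ at all extensions of $h$. The new strategy lies in $R^\alpha_j$. It is strictly better against the elements of $R_{-j}^\alpha$ that allow $h$, and it gives the same outcome against the others. Elements of the first kind exist, since the nodes before $h$ have rank above $\alpha$. So only dominated strategies are removed. Once $\alpha$ exceeds the rank of the root, all payoffs are constant.

($\Leftarrow$) Represent $g$ by a reduced extensive form $T$ with fouls, using Theorem 11. If $T$ is well-founded, it has no fouls and we are done. Otherwise it has an infinite path $h_0,h_1,\dots$ from the root, with union $z$. We show that then all four properties fail.

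Let $L$ be the set of players who move infinitely often on this path. Since $T$ is reduced, $|L|\ge2$. Choose $m$ such that only members of $L$ move on the path from $h_m$ on.

The *exit* of a strategy is the first $h_k$ at which it leaves the path, if there is one. It is determined by the row of the strategy. By (E), each $h_k$ is the exit of a legal strategy of the player moving there. By (E′), a player has a legal strategy without an exit iff $z$ is not his foul. Players outside $L$ have one, namely any legal strategy that allows $h_m$. So we can choose distinct $i,j\in L$ such that $z$ is a foul of no player other than $i$.

Select nodes $q_0,q_1,\dots$ along the path, from $h_m$ on, that belong alternately to $i$ and $j$.

(a) Outcomes $v_k$ that leave the path at $q_k$ form a centipede.

(b), (c) We use a war of attrition. A similar chain of dominated strategies appears in [6, Example 9]. An outcome that leaves the path at some $h_k$ with $k\ge m$ pays 1 to the player moving there and 2 to the others. All remaining outcomes pay 0 to everybody.

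A strategy with an exit before $h_m$ always pays 0, so it is dominated. A strategy with exit $h_k$, where $k\ge m$, is dominated by any strategy with a later exit. Indeed, the latter is never worse, and it is better if the opponents first leave the path at $h_{k+1}$. So undominated strategies have no exit.

The opponents of $i$ have legal strategies without an exit. Against any such strategies, a strategy of $i$ with exit $q_0$ pays 1, whereas an undominated strategy of $i$, if there is one, pays 0. So the former is dominated, but by no undominated strategy, and (b) fails. The same comparison shows that no joint strategy with undominated components is a Nash equilibrium. So (c) fails.

(d) Assign to the outcomes that leave the path at $q_k$ the following payoffs, and let all other outcomes pay 0 to everybody.

| $k \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| player $i$ | 3 | 4 | 2 | 1 |
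| every other player | 4 | 2 | 1 | 3 |

Each player's payoff determines the whole payoff vector, so the TDI condition holds. For the player moving at $q_k$, the entry for $k$ lies strictly between the entries for $k+1$ and $k+2$. It also lies strictly between those for $k+1$ and $k+3$.

Call a strategy of $i$ or $j$ *basic* if its exit is some $q_k$. Call a strategy of another player *basic* if it has no exit. We claim that no basic strategy $r$ is dominated as long as all basic strategies are present. Strategies with the same exit, or without one, give the same payoffs. So it suffices to compare $r$ with a strategy $r'$ that differs from it in this respect.

*Case 1.* The strategy $r'$ has an exit that is not one of the $q_k$. Against basic strategies with sufficiently late exits, $r'$ pays 0 and $r$ pays more.

*Case 2.* Otherwise the player is $i$ or $j$. One of the two strategies has an exit $q_k$, and the other has a later selected exit or none. Let the other one of the players $i,j$ exit at $q_{k+1}$ or at $q_{k+3}$, and let the remaining players have no exit. The first strategy yields the entry for $k$ both times. The second yields once the entry for $k+1$, and once that for $k+2$ or $k+3$. So each of the two strategies is strictly better once.

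This proves the claim. By transfinite induction no basic strategy is ever removed. Basic strategies yield different payoff vectors, so the game is not dominance solvable. □

## 7 Conclusions

We described the infinite game forms that come from trees with perfect information, and those that satisfy Gurvich's conditions. For rectangular forms, a countable fragment of Zermelo's theorem already forces the moves to be well-ordered. The full theorem forces the presence of all strategies that avoid the player's own fouls, and it yields Nash equilibria in finite-valued games. Within this class, the well-founded games of Apt and Simon are exactly those for which three basic facts about weak dominance in finite games remain true.

Our characterizations treat different leaves as different outcomes, although the payoffs on them may coincide. They do not say which non-rectangular forms arise by identifying leaves. It would also be interesting to know how much of Theorem 7 remains if determinacy is replaced by the existence of a value for all continuous payoff functions on a compact space of outcomes. That is the natural assumption for games in continuous time.
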